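# Soft Exposure Constraints in Recommendation Systems: The Steepness of Churn Determines Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content providers leave a recommendation system that gives them too little attention. Existing guarantees assume that they leave at a sharp threshold. We study soft constraints, under which a provider departs with a probability that decreases in the attention it receives. The optimal policy must then react to every departure, and it has exponentially many states. We give polynomial-time algorithms that obtain a fraction of the optimal welfare that is independent of the number of providers, the number of user types and the horizon.

When providers count impressions, this holds for departure curves of any shape, provided no provider needs more than half of the traffic. The fraction tends to the optimal $1-1/e$ as providers become small. When providers count engagement, the answer depends on the elasticity $\beta$ of the curves. The best polynomial-time approximation factor is $2^\beta$, up to $\mathrm{poly}(\beta)$, under fluctuating demand, and $\beta^{\Theta(1)}$ under steady demand. The steady-demand guarantees extend to unknown preferences and arrivals.

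## 1 Introduction

A recommendation system (RS) determines its own future supply of content. Providers who receive attention keep producing, and neglected providers stop. An RS that cares about its users must therefore subsidize some providers and let others go.

Ben-Porat and Torkan [1], following Mladenov et al. [2], model this with *exposure constraints*. Each provider is an arm, and an arm departs for good if it receives fewer than $\delta_a$ pulls in a phase. Their solution commits to a set of arms and keeps that set viable forever. They close by asking about *soft* constraints, where the probability of departure decreases with exposure.

Softness removes the basis of that solution. No set of arms can be kept forever, and each departure changes which of the remaining arms deserve a subsidy. The problem becomes a Markov decision process with $2^k$ states for $k$ arms, in which mistakes are permanent.

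A second difficulty is that exposure is only a proxy for what providers live on, namely engagement. An exposure subsidy can be paid with any users. An engagement subsidy must come from the provider's own audience, and a handful of arms may compete for that audience however large the platform is. We address both difficulties.

### 1.1 Our Contribution

Our main contribution is the following table. All factors compare against the optimal adaptive policy, and none depends on the size of the instance or on the horizon. A curve is $\beta$-soft if its elasticity is at most $\beta$ and it is bounded by $1/2$. In particular, halving an arm's engagement multiplies its departure probability by at most $2^\beta$.

| Arms count | Departure curves | Demand | Factor achieved | NP-hard factor |
|---|---|---|---|---|
| exposure | any, flat beyond half the traffic | steady | $25$ | $\frac{e}{e-1}-\epsilon$ |
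| exposure | any, small arms | steady | $\frac{e}{e-1}+\epsilon$ | $\frac{e}{e-1}-\epsilon$ |
| engagement | $\beta$-soft | fluctuating | $O(\beta\,2^\beta)$ | $\Omega(2^\beta/\beta^5)$ |
| engagement | $\beta$-soft | steady | $O(\beta^7)$ | $\Omega(\beta/\log^5\beta)$ |

With engagement, then, softness is what makes the problem tractable. Every fixed elasticity admits a constant factor, and no constant works for all elasticities.

Our second contribution is a method for rounding a linear program when losses are irreversible. It has two ingredients.

* **Skipping.** The algorithm executes only some steps of the program's solution and simulates the others. This is possible because a simulated step can only remove arms.
* **Survival weights.** An arm that survives an unplanned risk receives a proportionally larger weight, and hence more traffic. Products of weights are martingales. This substitutes for independence, although the arms interact in every phase.

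Third, we transfer the steady-demand guarantees to the learning task of [1], at an additive cost of order $T/\sqrt\tau$ for $T$ rounds and phases of length $\tau$.

### 1.2 Related Work

The closest works assume hard thresholds on exposure. Mladenov et al. [2] give a $1/e$ approximation for planning. Ben-Porat and Torkan [1] add learning, and state a polynomial-time guarantee against a $1-1/e$ fraction of the optimum. Huttenlocher et al. [3] show that no constant factor is possible when users also have hard thresholds. Freund and Hssaine [4] use departure curves like ours. Their agents are paid in money and are continually replenished, and their guarantee is asymptotic in the market size.

Our model is a restless bandit, and our linear program is the standard relaxation [5, 6]. Guha et al. [7] give constant factors for special classes under the average-reward criterion. Recent results on weakly coupled processes [8, 9, 10] are asymptotic, with budgets that grow with the number of arms. Raman et al. [11] treat submodular rewards, with instance-dependent ratios for irreducible arms. We know of no earlier constant-factor guarantee for soft exposure constraints.

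We borrow several tools. Random thinning and the $1-1/e$ calculation are standard in contention resolution [12]. Following a simulated copy of a relaxation appears in [8]. Our promotion step is the Russian roulette of Monte Carlo simulation [13], and we analyze it by size-biasing [14]. Proportional sharing is classical [15], and Lemma 4(a) is a form of the John–Nirenberg inequality [16].

## 2 Model

There are arms $K=[k]$, user types $U=[n]$, and $H$ phases of $\tau$ users each. We write $T=H\tau$. At the start of a phase, a *demand state* $\omega$ is drawn from a known distribution on a finite set $\Omega$, independently of the past, and is revealed. The phase then has $\tau P^\omega_u$ users of type $u$, where $P^\omega$ is a distribution on $U$. Demand is *steady* if $|\Omega|=1$, as in [1, 2], and then we omit $\omega$.

Until Section 4, traffic is divisible, as in [2]. The system gives each viable arm $a$ a share $\phi_{a,u}\ge0$ of type $u$, with $\sum_a\phi_{a,u}\le 1$. A user of type $u$ has expected utility $\mu_{u,a}\in[0,1]$ for arm $a$. The welfare of the phase is $\sum_a w^\omega_a\cdot\phi_a$, where $w^\omega_{a,u}=\tau P^\omega_u\mu_{u,a}$.

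### 2.1 Soft Exposure Constraints

Arm $a$ values a user of type $u$ at $\gamma_{u,a}\in[0,1]$. Its *engagement* in a phase is $g^\omega_a\cdot\phi_a$, where $g^\omega_{a,u}=\tau P_u^\omega\gamma_{u,a}$. Arms *count exposure* if $\gamma\equiv1$.

Each arm has a nonincreasing *departure curve* $d_a:[0,\infty)\to[0,1]$. All arms are initially viable. At the end of a phase, an arm with engagement $x$ departs permanently with probability $d_a(x)$, independently of the other arms. The model of [1] has $\gamma\equiv1$ and $d_a(x)=\mathbb 1[x<\delta_a]$.

**Definition 1.** For $\beta\ge1$, a curve $d$ is *$\beta$-soft* if $d\le 1/2$ and $d(x/\theta)\le\theta^\beta d(x)$ for all $x\ge0$ and $\theta\ge1$.

For instance, $d(x)=\frac12\,\delta^\beta/(\delta^\beta+x^\beta)$ is $\beta$-soft, and it approaches a threshold at $\delta$ as $\beta$ grows.

### 2.2 Arm Subsidy

Two examples show what a subsidy scheme has to handle.

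**Example 1.** There is one user type and $k$ identical arms with utility 1 and $d_a\equiv1/2$. For large $H$, the optimal welfare is about $\tau\log_2k$. About half of it comes from phases in which any given arm is viable with probability below $k^{-1/2}$. Unlikely survivors therefore matter, and small errors in their departure rates compound.

**Example 2.** Two arms share one user type, and both have $d(x)=\min\{1/2,\ d_0(\tau/x)^\beta\}$ for a small $d_0$. Splitting the users evenly raises both departure probabilities to $2^\beta d_0$. Abandoning one arm keeps the other at $d_0$. Subsidizing both can thus be far worse than subsidizing one.

### 2.3 Algorithmic Tasks

In the *stochastic optimization task*, all parameters are known. We write $\mathrm{OPT}$ for the largest expected total welfare of an adaptive policy. We write $\mathrm{OPT}_\epsilon\ge\mathrm{OPT}$ for the optimum when all traffic is multiplied by $1+\epsilon$, and we compete with this stronger benchmark. An algorithm is *efficient* if it uses $\mathrm{poly}(k,n,|\Omega|,H,1/\epsilon)$ elementary real operations and curve evaluations.

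In the *learning task*, users arrive one at a time, and $P$ and $\mu$ are unknown.

## 3 Stochastic Optimization

Subsection 3.1 presents the relaxation, and Subsection 3.2 treats arms that count exposure. Subsection 3.3 develops a meta-algorithm for engagement, which Subsections 3.4 and 3.5 instantiate. Subsection 3.6 gives the lower bounds.

### 3.1 Plans

Fix $\epsilon\in(0,1/2]$ and let $\lambda=(1+\epsilon)^2$. A *request* of arm $a$ in state $\omega$ is a pair $(y,x)$ with $y\in[0,1]^U$ and $0\le x\le\lambda\, g_a^\omega\cdot y$.

A *plan* specifies a random request $(y_{a,t},x_{a,t})$ for every arm $a$, *step* $t\in[H]$ and state $\omega$. Its survival probabilities are
$$p_{a,1}=1,\qquad p_{a,t+1}=p_{a,t}\bigl(1-\mathbb E[d_a(x_{a,t})]\bigr).\tag{1}$$
It must satisfy
$$\sum_a p_{a,t}\,\mathbb E[y_{a,t,u}\mid\omega]\le1\quad\text{for all }t,\omega,u.\tag{2}$$
Its *value* is $V=\sum_{a,t}p_{a,t}\,\mathbb E[w_a^\omega\cdot y_{a,t}]$.

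**Lemma 1.** A plan with $V\ge\mathrm{OPT}_\epsilon/\lambda$ can be computed efficiently.

The proof appears in Appendix A.1. From now on we fix such a plan. Our algorithms either *play* a step, spending one real phase on it, or *skip* it. They therefore use at most $H$ phases. They allocate traffic only to a shrinking set of viable arms, which we call *active*.

### 3.2 Arms That Count Exposure

**Theorem 1.** Suppose demand is steady, arms count exposure, and each $d_a$ is constant on $[\delta_a,\infty)$. Let $\epsilon\le0.01$.

**(a)** If $\delta_a\le\tau/2$ for all $a$, an efficient algorithm obtains expected welfare at least $\mathrm{OPT}_\epsilon/25$.

**(b)** If $\delta_a\le\epsilon^3\tau$ and $P(\{u:\mu_{u,a}>0\})\le\epsilon^3$ for all $a$, an efficient algorithm obtains at least $(1-1/e-5\epsilon)\,\mathrm{OPT}_\epsilon$.

> **Algorithm 1 (Skip), with parameter $\rho$**
>
> 1. Activate each arm independently with probability $\rho$. Repeat Lines 2–4 for $t=1,\dots,H$.
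> 2. Each active arm independently draws its request $(y_a,x_a)$. Let $m_a=\min\{x_a,\delta_a\}$.
> 3. If $\sum_{a\text{ active}} m_a\le\tau$, play the welfare-maximizing allocation that gives every active arm at least $m_a$ users. Otherwise, skip the step.
> 4. Deactivate the arms that departed. Deactivate further arms by independent coins, so that each active arm $a$ becomes inactive with total probability exactly $d_a(x_a)$.

**Proof of Theorem 1.** Line 4 is possible because the real departure probability is at most $d_a(m_a)=d_a(x_a)$ in a played step, and is zero in a skipped step. The transition probabilities of an arm thus do not depend on the other arms. At step $t$, the arms are active independently, with probabilities $\rho p_{a,t}$. In each part we exhibit an allocation that is feasible in Line 3.

**(a)** Take $\rho=1/6$. Let $M=\sum_c m_c/\tau$, $M_{-a}=\sum_{c\ne a}m_c/\tau$ and $N_{a,u}=\sum_{c\ne a}y_{c,u}$, with sums over active arms. Give active arm $a$ the share
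$$\frac{(1-M)_+\,y_{a,u}}{1+N_{a,u}}\ \ge\ y_{a,u}\Bigl(\frac12-M_{-a}-\frac{N_{a,u}}2\Bigr).$$
The inequality uses $M\le\frac12+M_{-a}$. The shares of each type sum to at most $(1-M)_+$. They vanish in a skipped step, and in a played step the remaining users cover all the $m_c$.

By (2), $\mathbb E M_{-a}\le\rho\lambda$ and $\mathbb EN_{a,u}\le\rho$. By independence, the expected welfare is at least $\rho(\frac12-\rho\lambda-\frac\rho2)V\ge\mathrm{OPT}_\epsilon/25$.

**(b)** Take $\rho=(1-2\epsilon)/\lambda$. Define the size of an active arm as
$$S_a=\max\Bigl\{m_a/\tau,\ \sum_{u:\mu_{u,a}>0}P_uy_{a,u}\Bigr\}\le\min\{\epsilon^3,\ \lambda P\cdot y_a\},$$
and let $S_a=0$ for inactive arms. The sum $\sum_{c\ne a}S_c$ has mean at most $1-2\epsilon$ and variance at most $\epsilon^3$. By Chebyshev's inequality, it exceeds $1-\epsilon^3$ with probability at most $\epsilon$.

For each type $u$, rank the arms by decreasing $\mu_{u,a}$. Offer each active arm with $\mu_{u,a}>0$ the share $y_{a,u}\prod_c(1-y_{c,u})$, where $c$ ranges over higher-ranked active arms. If $\sum_aS_a\le1$, these offers can be topped up so that every active arm gets $m_a$ users.

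Let $b_a=\rho p_{a,t}\mathbb E y_{a,t,u}$, so that $\sum_ab_a\le1$. Every prefix of the ranking that consists of positive-utility arms is offered an expected share of
$$1-\prod(1-b_a)\ge(1-1/e)\sum b_a.$$
Summing over utility levels, types and steps, the offers are worth at least $(1-1/e)\rho V$. The offer to $a$ is at most $y_{a,u}$. It is lost only if $\sum_{c\ne a}S_c>1-\epsilon^3$, an event independent of arm $a$. The welfare is therefore at least $(1-1/e-\epsilon)\rho V\ge(1-1/e-5\epsilon)\mathrm{OPT}_\epsilon$. ∎

### 3.3 Meta Algorithm

With engagement, almost every step has a collision in some audience, so collisions cannot all be skipped. Some arms will face more risk than planned, and we compensate those that survive it.

In Subsections 3.3–3.5, the curves are $\beta$-soft and $\epsilon\le1/(2\beta)$. Let $q_{a,t}$ be $p_{a,t}$ rounded up to a power of two. A *stage* of arm $a$ is a maximal interval of steps on which $q_{a,t}$ is constant.

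By (1), the terms $p_{a,t}\mathbb E[d_a(x_{a,t})]$ sum to at most $q_{a,t}$ over a stage, while $p_{a,t}>q_{a,t}/2$. Softness gives $d_a(g_a^\omega\cdot y)\le\lambda^\beta d_a(x)\le3d_a(x)$ for every request. Hence every stage $I$ of $a$ satisfies
$$\sum_{t\in I}\mathbb E\bigl[d_a(g^\omega_a\cdot y_{a,t})\bigr]\le6.\tag{3}$$

Each arm has a weight $R_a$, which is at least 1 if it is active and is 0 otherwise. We write $r_a=R_a^{1/\beta}$. To *promote* an arm to $G>R_a$, we set its weight to $G$ with probability $R_a/G$ and deactivate it otherwise, using an independent coin.

> **Algorithm 2 (Survival Weights), with parameters $\rho,\xi$ and a sharing rule**
>
> 1. Independently set $R_a=1$ with probability $\rho$, and $R_a=0$ otherwise. Repeat Lines 2–4 for $t=1,\dots,H$.
> 2. Make the promotions that the sharing rule asks for.
> 3. With probability $1-\xi$, skip the step. Otherwise, play the rule's allocation $\phi$. Set $R_a\gets R_a/(1-d_a(g_a^\omega\cdot\phi_a))$ if $a$ stays, and $R_a\gets0$ if it departs.
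> 4. If $t<H$, set $R_a\gets R_a\,q_{a,t+1}/q_{a,t}$ for every arm. If now $0<R_a<1$, promote $a$ to 1.

A *moment* is a fixed point in this schedule. At a moment $s$ of step $t$, let $q_a(s)$ equal $q_{a,t}$ before the rescaling in Line 4, and $q_{a,t+1}$ after it.

**Lemma 2.** For every set $A$ of arms and all moments $(s_c)_{c\in A}$,
$$\mathbb E\prod_{c\in A}R_c(s_c)=\prod_{c\in A}\rho\, q_c(s_c).$$

**Proof.** The ratios $R_c/(\rho q_c)$ start independent, with mean one. Each later operation multiplies them by factors that, given the past, are independent with mean one. Their product, with the ratio of $c$ frozen at $s_c$, is therefore a martingale. ∎

Fix an arm $a$. Let $\widehat{\mathbb E}$ denote expectation under the probability measure whose density is the final value of $R_a/(\rho q_a)$. If $F$ is determined by moment $s$, the martingale property gives
$$\widehat{\mathbb E}[F]=\frac{\mathbb E[F\,R_a(s)]}{\rho\,q_a(s)}.\tag{4}$$
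We use three facts about this measure.

* Arm $a$ is always active.
* The coin, demand state and requests of a step keep their original law and are independent of the past. This follows from (4), since drawing them does not change $R_a$.
* By Lemma 2, for every set $A$ that does not contain $a$,
$$\widehat{\mathbb E}\prod_{c\in A}R_c(s_c)=\prod_{c\in A}\rho\,q_c(s_c).\tag{5}$$

Let $r_{a,t}$ be the value of $r_a$ after Line 2 of step $t$. Let $D_t$ be the departure probability that $a$ would face if step $t$ were played.

**Lemma 3.** Suppose that every stage $I$ of arm $a$ satisfies two conditions.

1. There are numbers $h_t\ge0$ with $\sum_{t\in I}h_t\le\Lambda$ and $\widehat{\mathbb E}[r_{a,t}D_t]\le h_t\,\widehat{\mathbb E}[r_{a,t}]$.
2. During $I$, Line 2 raises $r_a$ by at most $1/(32\beta^2)$ in $\widehat{\mathbb E}$-expectation.

If $\xi\le1/(128\beta\Lambda)$, then $\widehat{\mathbb E}[1-1/R_a]\le1/8$ after Line 2 of every step.

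**Proof.** We show by induction that $\widehat{\mathbb E}[r_a-1]\le\frac1{8\beta}$ throughout each stage.

At the end of a stage, Line 4 multiplies $r_a-1$ by at most $2^{-1/\beta}\le1-\frac1{2\beta}$. Each stage, including the first, therefore starts with $\widehat{\mathbb E}[r_a-1]\le\frac1{8\beta}-\frac1{16\beta^2}$.

Since $D_t\le1/2$, a played step multiplies $r_a$ by $(1-D_t)^{-1/\beta}\le1+2D_t/\beta$. The induction hypothesis gives $\widehat{\mathbb E}[r_{a,t}]\le2$ at the steps so far. Line 3 thus adds at most $4\xi\Lambda/\beta\le\frac1{32\beta^2}$ during the stage. Line 2 adds at most the same amount, which completes the induction.

Finally, $1-1/R_a\le\beta(r_a-1)$. ∎

Both sharing rules use the following inequalities. For $v\ge1$, $N\ge0$ and $z\in[0,1]$, convexity of the $\beta$-th power gives
$$v(1+N/v)^\beta\le v+(1+N)^\beta,\qquad(1+vz)^\beta\le1+(2v)^\beta z.\tag{6}$$
Given $y\in[0,1]^U$, let $\pi$ be the distribution on $U$ proportional to $g^\omega_{a,u}y_u$, chosen arbitrarily if these all vanish. If $\phi_{a,u}\ge f_uy_u$, where $f_u\in[0,1]$ and $\sum_u\pi_uf_u>0$, then softness gives
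$$d_a(g_a^\omega\cdot\phi_a)\le d_a(g_a^\omega\cdot y)\Bigl(\sum_u\pi_uf_u\Bigr)^{-\beta}.\tag{7}$$
By Jensen's inequality, the last factor is at most $\sum_u\pi_uf_u^{-\beta}$.

### 3.4 Proportional Sharing

**Theorem 2.** For $\beta$-soft curves and arbitrary demand, an efficient algorithm obtains expected welfare $\Omega\bigl(\mathrm{OPT}_\epsilon/(\beta2^\beta)\bigr)$.

The rule asks for no promotions. After observing $\omega$, it draws the requests $y_a$ independently and sets
$$\phi_{a,u}=\frac{r_a\,y_{a,u}}{\sum_cr_c\,y_{c,u}},\qquad\text{with }0/0=0.$$

**Proof of Theorem 2.** Take $\rho=2^{-\beta-1}$, $\Lambda=24$ and $\xi=1/(128\beta\Lambda)$. Fix $a$ and $t$, and let $N_u=\sum_{c\ne a}r_cy_{c,u}$. By (6),
$$(1+N_u)^\beta\le\prod_{c\ne a}(1+r_cy_{c,u})^\beta\le\prod_{c\ne a}\bigl(1+2^\beta R_cy_{c,u}\bigr).$$
The right side is multilinear in the weights, so (5) applies to each term of its expansion. Using $q\le2p$ and (2),
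$$\widehat{\mathbb E}\bigl[(1+N_u)^\beta\mid\omega,y_a\bigr]\le\prod_{c\neq a}\bigl(1+2^\beta\rho\, q_{c,t}\,\mathbb E[y_{c,u}\mid\omega]\bigr)\le e.$$
Similarly, $r_c\le R_c$ gives $\widehat{\mathbb E}[N_u\mid\omega,y_a]\le2\rho\le1/2$.

An active arm $a$ receives $\phi_{a,u}\ge y_{a,u}/(1+N_u/r_a)$. By (7) and (6),
$$r_aD_t\le d_a(g_a^\omega\cdot y_a)\sum_u\pi_u\bigl(r_a+(1+N_u)^\beta\bigr).$$
Since $\widehat{\mathbb E}r_a\ge1$, we obtain $\widehat{\mathbb E}[r_aD_t]\le4\,\mathbb E[d_a(g_a^\omega\cdot y_a)]\,\widehat{\mathbb E}r_a$. By (3), Lemma 3 applies with $\Lambda=24$.

For the welfare, note that $\phi_{a,u}/R_a\ge y_{a,u}\bigl(1-(1-1/R_a)-N_u\bigr)$ when $a$ is active. By (4) and Lemma 3,
$$\mathbb E[w_a^\omega\cdot\phi_a]=\rho q_{a,t}\,\widehat{\mathbb E}[w_a^\omega\cdot\phi_a/R_a]\ge\tfrac38\,\rho\, p_{a,t}\,\mathbb E[w_a^\omega\cdot y_{a,t}].$$
Each step is played with probability $\xi$, so the total is at least $\frac38\xi\rho V$. ∎

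### 3.5 Leases

Under steady demand, an arm can hold the same users for a whole stage. It then pays for a collision once per stage instead of in every phase, and the exponential loss disappears.

**Theorem 3.** For $\beta$-soft curves and steady demand, an efficient algorithm obtains expected welfare $\Omega(\mathrm{OPT}_\epsilon/\beta^7)$.

#### 3.5.1 Bundles and Discounts

Every stage of every arm defines a *lease* $i$, with an owner $a$, an interval $I_i$ and a level $q_i$. Its *bundle* and its *load* are
$$Y_{i,u}=\min\Bigl\{1,\ \frac2{|I_i|}\sum_{t\in I_i}\mathbb E\,y_{a,t,u}\Bigr\},\qquad\ell_{i,u}=q_iY_{i,u}.$$

Draw $t$ uniformly from $I_i$, and then draw a request $y$ of step $t$. Apply Markov's inequality to $\sum_{u:Y_{i,u}<1}g_{a,u}y_u$. Since $y_u\le1=Y_{i,u}$ for the other types, $g_a\cdot y\le g_a\cdot Y_i$ with probability at least $1/2$. By (3) and monotonicity,
$$d_a(g_a\cdot Y_i)\le12/|I_i|.\tag{8}$$

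Leases average over intervals of different lengths, so their loads can pile up at a single step. We correct this by discounting long leases where shorter ones accumulate.

Order the leases by length, breaking ties arbitrarily, and write $j\preceq i$ if $j=i$ or $j$ comes before $i$. Let $I^+$ be the interval $I$ extended by $|I|$ steps on each side. Define
$$X_{i,u}(t)=\sum_{j\preceq i:\ t\in I_j^+}\ell_{j,u},\qquad\kappa_{i,u}(t)=\exp\Bigl(-\frac{X_{i,u}(t)}{56\beta}\Bigr).$$

**Lemma 4.** For every lease $i$, type $u$ and step $t$:

**(a)** $\displaystyle\sum_{t'\in I_i}\kappa_{i,u}(t')^{-\beta}\le4|I_i|$.

**(b)** $\displaystyle\sum_{j:\ t\in I_j}\ell_{j,u}\,\kappa_{j,u}(t)\le56\beta$.

**(c)** $\displaystyle\sum_{j\succ i:\ I_j\cap I_i\ne\emptyset}\ell_{j,u}\max_{t'\in I_i}\kappa_{j,u}(t')\le56\beta$.

The proof appears in Appendix A.2. Part (a) says that the discount costs its owner little, and parts (b) and (c) say that it controls the load.

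#### 3.5.2 The Sharing Rule

At step $t$, an arm $a$ with current lease $i$ claims $z_{a,u}=\kappa_{i,u}(t)Y_{i,u}$. Let $B_{a,u}$ be the total claim on $u$ of the arms that are active at the start of the step and whose current leases come after $i$ in the order. Let $\pi$ be the distribution in (7) for $y=Y_i$.

Arm $a$ is *blocked* if $\sum_u\pi_uB_{a,u}>1/(2\beta)$. In Line 2, we promote every blocked active arm with $r_a<2\beta$ to the weight $(2\beta)^\beta$.

After the promotions, an arm is *urgent* if $r_a\ge2\beta$. Let $v_a=r_a/2$ for urgent arms and $v_a=0$ for all others. An active arm receives
$$\phi_{a,u}=\frac{z_{a,u}\bigl((1-B_{a,u})_++v_a\bigr)}{1+\sum_cv_cz_{c,u}}.$$

This is feasible because $\sum_{a\text{ active}}z_{a,u}(1-B_{a,u})_+\le1$. To see this, add the terms from the longest lease to the shortest. The sum before arm $a$ is at most $\min\{1,B_{a,u}\}$, and the term of $a$ is at most $(1-B_{a,u})_+$.

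**Proof of Theorem 3.** Take $\rho=1/(7168\beta^5)$, $\Lambda=912\beta$ and $\xi=1/(128\beta\Lambda)$. Fix a lease $i$ with owner $a$ and a step $t\in I_i$. Let $N_u=\sum_{c\ne a}v_cz_{c,u}$.

By (6), $(1+N_u)^\beta\le\prod_{c\ne a}(1+R_cz_{c,u})$. Both $N_u$ and $B_{a,u}$ are at most $\sum_{c\neq a}R_cz_{c,u}$, evaluated at the relevant moment. By (5) and Lemma 4(b),
$$\widehat{\mathbb E}(1+N_u)^\beta\le e^{56\beta\rho}\le2,\qquad\widehat{\mathbb E}N_u\le56\beta\rho,\qquad\widehat{\mathbb E}B_{a,u}\le56\beta\rho.\tag{9}$$

*Condition 1 of Lemma 3.* Suppose first that $a$ is active and not urgent. Then it is not blocked, so $m=\sum_u\pi_u(1-B_{a,u})_+\ge1-\frac1{2\beta}$. Use (7) with $f_u=\kappa_{i,u}(t)(1-B_{a,u})_+/(1+N_u)$. Jensen's inequality for the distribution $\pi_u(1-B_{a,u})_+/m$ gives
$$\Bigl(\sum_u\pi_uf_u\Bigr)^{-\beta}\le m^{-\beta-1}\sum_u\pi_u\,\kappa_{i,u}(t)^{-\beta}(1+N_u)^\beta.$$
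Here $m^{-\beta-1}\le4$ and $r_a<2\beta$.

Suppose next that $a$ is urgent, so $v_a\ge\beta$. Use (7) with $f_u=\kappa_{i,u}(t)\,v_a/(1+v_a+N_u)$. By (6),
$$r_a\Bigl(\frac{1+v_a+N_u}{v_a}\Bigr)^\beta\le2v_a\Bigl(1+\frac1{v_a}\Bigr)^\beta\Bigl(1+\frac{N_u}{v_a}\Bigr)^\beta\le e\,r_a+2e(1+N_u)^\beta.$$

In both cases, (8) yields
$$r_aD_t\le\frac{12}{|I_i|}\sum_u\pi_u\,\kappa_{i,u}(t)^{-\beta}\bigl(3r_a+8\beta(1+N_u)^\beta\bigr).$$
The quantities $\pi$ and $\kappa$ are deterministic. By (9), the last bracket has $\widehat{\mathbb E}$-expectation at most $19\beta\,\widehat{\mathbb E}r_a$. By Lemma 4(a), Condition 1 holds with $\Lambda=12\cdot4\cdot19\beta$.

*Condition 2 of Lemma 3.* The weight of an arm that stays active never decreases within a stage. Line 2 therefore promotes $a$ at most once during $I_i$, and this raises $r_a$ by at most $2\beta$.

Let $R^{(j)}$ be the weight of the owner of lease $j$ at the start of $I_j$. If that owner is active at some step of $I_j$, then $R^{(j)}\ge1$. Thus, simultaneously for all $t\in I_i$,
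$$B_{a,u}\le\sum_{j\succ i:\ I_j\cap I_i\ne\emptyset}R^{(j)}\,Y_{j,u}\max_{t'\in I_i}\kappa_{j,u}(t').$$
None of these leases belongs to $a$. By (5) and Lemma 4(c), the right side has $\widehat{\mathbb E}$-expectation at most $56\beta\rho$. By Markov's inequality, $a$ is blocked at some step of $I_i$ with probability at most $112\beta^2\rho$ under this measure. The expected increase of $r_a$ is at most $224\beta^3\rho=1/(32\beta^2)$.

*Welfare.* An active arm, urgent or not, receives $\phi_{a,u}\ge z_{a,u}(1-B_{a,u})_+/(1+N_u)$. By Lemma 3 and (9),
$$\widehat{\mathbb E}[\phi_{a,u}/R_a]\ge z_{a,u}\bigl(1-\tfrac18-112\beta\rho\bigr)\ge z_{a,u}/2.$$
By Lemma 4(a) and Jensen's inequality, the average of $\kappa_{i,u}$ over $I_i$ is at least $1/4$. Using (4),
$$\sum_{t\in I_i}\mathbb E\,\phi_{a,u}\ge\frac{\rho\,q_i|I_i|Y_{i,u}}8\ge\frac\rho8\sum_{t\in I_i}p_{a,t}\,\mathbb E\,y_{a,t,u}.$$
Multiply by $\xi w_{a,u}$ and sum over types and leases. The expected welfare is at least $\xi\rho V/8=\Omega(V/\beta^7)$. ∎

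### 3.6 Lower Bound

**Theorem 4.** There is a constant $c>0$ such that approximating $\mathrm{OPT}$ is NP-hard within each of the following factors.

**(a)** $c\,2^\beta/\beta^5$, for $\beta$-soft curves and every sufficiently large $\beta$.

**(b)** $c\,\beta/\log^5\beta$, for $\beta$-soft curves, steady demand and every sufficiently large $\beta$.

**(c)** Any constant below $e/(e-1)$, under the assumptions of Theorem 1(b) with any fixed $\epsilon$.

In the instances below, a policy's welfare can be estimated by simulation. No polynomial-time policy can therefore guarantee better factors unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Proof.** For (a) and (b) we use Chan's theorem [17]: for all large $\Delta$, it is NP-hard to approximate the independence number of graphs of maximum degree $\Delta$ within a factor $\Omega(\Delta/\log^4\Delta)$.

Take such a graph, with independence number $\alpha$, and let its vertices be the arms. We may assume that $\beta$ is an integer. Set $\mu=\gamma$, $H=4\Delta$ and $d_a(x)=\min\{1/2,\ x^{-\beta}/H\}$. For a set $S$ of viable arms, let $e(S)$ count the edges inside $S$. Unspecified entries of $\gamma$ are zero.

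*Instance (a).* Let $\Delta=2^{\beta-1}$. Properly color the edges with $2\Delta$ colors, and let the demand state be a uniformly random color. Each edge of that color brings one user, with $\gamma=1$ for both endpoints. Each vertex not covered by such an edge gets one private user with $\gamma=1$. Indifferent users pad the total to $\tau=k$.

If both endpoints of such an edge are viable, one of them has engagement at most $1/2$ and departs with probability $1/2$. The expected number of departures is thus at least $e(S)/H$.

*Instance (b).* Let $\Delta=\beta$. Each edge is one user, with $\gamma=1/\Delta$ for both endpoints. Private users with $\gamma=1/\Delta$ bring the audience of each arm to $\Delta$ users.

The engagements satisfy $\sum_{a\in S}(1-x_a)\ge e(S)/\Delta$. Since $x^{-\beta}\ge\beta(1-x)$, we have $d_a(x)\ge(1-x)/4$. Again, the expected number of departures is at least $e(S)/H$.

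*Analysis of both instances.* Serving only a maximum independent set gives each of its arms engagement 1. Hence $\mathrm{OPT}\ge(1-1/e)\alpha H$.

Conversely, engagement never exceeds 1, so the expected number of departures is also at least $|S|/H$. Turán's theorem gives $|S|^2\le\alpha(|S|+2e(S))$. The expected number of departures is therefore at least $|S|^2/(3\alpha H)$.

Let $s_t$ be the expected number of viable arms in phase $t$ under any policy. By Jensen's inequality, $s_{t+1}\le s_t-s_t^2/(3\alpha H)$. Thus $1/s_{t+1}\ge1/s_t+1/(3\alpha H)$, and so $s_{t+1}\le3\alpha H/t$. Also $s_1=k\le(\Delta+1)\alpha\le\alpha H$. It follows that
$$\mathrm{OPT}\le\sum_ts_t\le\alpha H(4+3\ln H).$$
So $\mathrm{OPT}$ determines $\alpha$ within a factor $O(\log\Delta)$, which proves (a) and (b).

*Part (c).* Feige [18] shows the following for every $\epsilon'>0$. Given a set system on $N$ elements and a number $m$, it is NP-hard to distinguish whether some $m$ sets cover all elements, or every $m$ sets cover at most $(1-1/e+\epsilon')N$ of them. We may assume $m\ge\epsilon^{-3}$, since smaller $m$ can be solved by enumeration.

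Let the sets be arms with hard exposure threshold $N$. Let each element be one user, with utility 1 for the sets that contain it and 0 for the others. Add indifferent users until $\tau=mN$. At most $m$ arms survive the first phase. Any $m$ arms can be kept viable while serving all the elements they cover. Hence $\mathrm{OPT}/H$ is within $N/H$ of the maximum coverage, and a large constant $H$ completes the proof. ∎

## 4 Learning

We now adopt the arrival and feedback model of [1]. In each of $T$ rounds, a type is drawn from an unknown distribution $P$. The system pulls one arm and observes a utility in $[0,1]$ with unknown mean $\mu_{u,a}$. An arm's engagement is the sum of $\gamma_{u,a}$ over its pulls in the phase. The curves and $\gamma$ are known, as the thresholds are in [1]. Let $\mathrm{OPT}^\star$ be the welfare of the best policy that knows $P$ and $\mu$.

**Theorem 5.** Consider the setting of Theorem 3, of Theorem 1(a) with $\delta_a\le0.49\tau$, or of Theorem 1(b) with $\epsilon^3/2$ in place of $\epsilon^3$. Let $\sigma$ be the fraction of $\mathrm{OPT}_\epsilon$ guaranteed there. Suppose that $\epsilon^3\tau P_u\ge Ck\log(nkT)$ for all $u$, where $C$ is a large absolute constant. Then a polynomial-time learning algorithm obtains expected welfare at least
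$$\sigma\cdot\mathrm{OPT}^\star-O\Bigl(T\sqrt{\frac{nk\log(nkT)}{\epsilon\,\tau}}\Bigr).$$

Unlike Assumption 1 of [1], this does not require that all arms can be kept viable together.

**Proof.** Let $\zeta=\epsilon/10$. In the first $\lceil\zeta\tau\rceil$ rounds, pull uniformly random arms and compute the empirical estimates $\hat P$ and $\hat\mu$. By the Chernoff and Hoeffding bounds, the following *clean event* has probability at least $1-1/T$.

* For all $u$, we have $|\hat P_u-P_u|\le\zeta P_u$.
* For all $u$ and $a$, we have $|\hat\mu_{u,a}-\mu_{u,a}|\le\Delta_u=O\bigl(\sqrt{k\log(nkT)/(\zeta\tau P_u)}\bigr)$.
* Every phase has at most $(1+\zeta)\tau P_u$ users of type $u$. At least $(1-2\zeta)\tau P_u$ of them arrive outside the exploration rounds.

Run the algorithm of Section 3 on the divisible instance with parameters $\hat P$, $\hat\mu$ and $\hat\tau=(1-4\zeta)\tau$, starting in the remainder of the first phase. On the clean event, this instance satisfies the hypotheses of the relevant theorem. For Theorem 1(b), note that $\mu_{u,a}=0$ implies $\hat\mu_{u,a}=0$.

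To implement an allocation $\phi$, give arm $a$ a quota of $\lceil\hat\tau\hat P_u\phi_{a,u}\rceil$ users of type $u$. The quotas of type $u$ sum to at most $(1-3\zeta)\tau P_u+k\le(1-2\zeta)\tau P_u$, so all of them are filled.

Each arm thus receives at least its intended engagement, and the system knows how much it received. By declaring additional departures with independent coins, the system reproduces the departure probabilities of the divisible instance exactly. Conditioned on any clean outcome of the arrivals and the exploration, the expected welfare measured by $\hat\mu$ is at least $\sigma\,\widehat{\mathrm{OPT}}_\epsilon$, where the hat refers to the estimated instance.

For the benchmark, note that $(1+\epsilon)\hat\tau\hat P_u\ge(1+\zeta)\tau P_u$. A policy for the inflated divisible instance can therefore sample arrivals from $P$ and copy the optimal informed policy. It fails with probability at most $1/T$.

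Exchanging $\mu$ and $\hat\mu$ changes each of the two welfares by at most $O(T\sum_uP_u\Delta_u)$. By the Cauchy–Schwarz inequality, this is the stated error. The failure events contribute $O(1)$. ∎

## 5 Discussion

Under hard constraints, subsidy means committing to a set of arms. Under soft constraints, it means following a survival schedule and compensating the arms that outlast more than their planned risk. For exposure, this gives a constant fraction of the optimal welfare for curves of any shape. For engagement, the attainable fraction is governed by the steepness of the curves.

Several questions remain. First, the steady-demand factor is determined only up to its exponent, which lies between 1 and 7. The absolute constants in Theorems 2 and 3 are large, and we did not optimize them. Second, those two theorems assume that an arm departs with probability at most $1/2$ in a single phase, while Theorem 1 does not. Finally, we assume that the curves and engagement weights are known, and that arms respond only to the latest phase. Skipping relies on the last assumption, so providers who accumulate savings or goodwill need a different argument.

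## A Proofs

### A.1 Proof of Lemma 1

Let $J=\lceil k/\epsilon\rceil$. For each $a$ and $\omega$, define the levels
$$x^\omega_{a,j}=(1+\epsilon)\frac jJ\,g_a^\omega\cdot\mathbf 1,\qquad j=0,\dots,J.$$
Consider the linear program with variables $p_{a,t}$, scalars $z^\omega_{a,t,j}\ge0$ and vectors $b^\omega_{a,t,j}\in[0,z^\omega_{a,t,j}]^U$. It maximizes $\sum_{a,t,j}\mathbb E_\omega[w^\omega_a\cdot b^\omega_{a,t,j}]$ subject to
$$p_{a,1}=1,\qquad\sum_jz^\omega_{a,t,j}=p_{a,t},\qquad p_{a,t+1}\le\mathbb E_\omega\sum_jz^\omega_{a,t,j}\bigl(1-d_a(x^\omega_{a,j})\bigr),$$
$$z^\omega_{a,t,j}\,x^\omega_{a,j}\le\lambda\,g_a^\omega\cdot b^\omega_{a,t,j},\qquad\sum_{a,j}b^\omega_{a,t,j}\le\mathbf 1.$$

Given a solution, we make the survival constraints tight for $t=1,2,\dots$ in turn. We raise $p_{a,t+1}$ and add the surplus to $z^\omega_{a,t+1,0}$ for every $\omega$. This preserves feasibility and the objective. The plan then requests $(b^\omega_{a,t,j}/z^\omega_{a,t,j},\ x^\omega_{a,j})$ with probability $z^\omega_{a,t,j}/p_{a,t}$, and requests $(0,0)$ if $p_{a,t}=0$. Its value equals the objective.

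It remains to exhibit a good solution. Run the policy that attains $\mathrm{OPT}_\epsilon$. When a viable arm receives $\phi_a$, round its engagement $(1+\epsilon)g_a^\omega\cdot\phi_a$ up to a level $x^\omega_{a,j}$, and let
$$y_a=\frac{\phi_a+\mathbf 1/J}{1+\epsilon}.$$
Then $x^\omega_{a,j}\le\lambda g_a^\omega\cdot y_a$ and $\sum_ay_a\le\mathbf 1$.

Let $p_{a,t}$ be the probability that $a$ is viable in phase $t$. Let $F$ be the event that it is viable and has level $j$ in that phase. Set $z^\omega_{a,t,j}=\Pr[F\mid\omega]$ and $b^\omega_{a,t,j}=\mathbb E[y_a\mathbb 1_F\mid\omega]$. The constraints hold because viability is independent of the current state, and because rounding up cannot increase $d_a$. The objective is at least $\mathrm{OPT}_\epsilon/\lambda$. ∎

### A.2 Proof of Lemma 4

Fix $u$ and omit it from the notation. A lease $j$ with owner $c$ satisfies $|I_j|\ell_j\le4\sum_{t\in I_j}p_{c,t}\,\mathbb Ey_{c,t}$. The stages of one arm are disjoint, so (2) gives
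$$\sum_{j:\ I_j\subseteq W}|I_j|\,\ell_j\le4|W|\quad\text{for every interval }W.$$
If $j\preceq i$ and $I_j^+$ meets $I_i^+$, then $I_j$ lies within $3|I_i|$ steps of $I_i$. Taking $W$ of length $7|I_i|$, we get
$$\sum_{j\preceq i:\ I_j^+\cap I_i^+\ne\emptyset}|I_j|\,\ell_j\le28\,|I_i|.\tag{10}$$

**(a)** For $m\ge1$, expand the power and sort the indices:
$$\sum_{t\in I_i}X_i(t)^m\le m!\sum_{i\succeq j_1\succeq\dots\succeq j_m}\ell_{j_1}\cdots\ell_{j_m}\,\bigl|I_i\cap I^+_{j_1}\cap\dots\cap I^+_{j_m}\bigr|.$$
The intersection has at most $3|I_{j_m}|$ steps. It is empty unless consecutive extended intervals in the chain $i,j_1,\dots,j_m$ meet. Applying (10) to $j_m,j_{m-1},\dots,j_1$ in turn bounds the right side by $3\,m!\,28^m|I_i|$. Therefore
$$\sum_{t\in I_i}\kappa_i(t)^{-\beta}=\sum_{t\in I_i}e^{X_i(t)/56}\le|I_i|\Bigl(1+3\sum_{m\ge1}2^{-m}\Bigr)=4|I_i|.$$

**(b) and (c).** List the leases in the sum as $j_1\prec j_2\prec\cdots$, and let $L_m=\ell_{j_1}+\dots+\ell_{j_m}$.

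In (b), every listed interval contains $t$, so $X_{j_m}(t)\ge L_m$. In (c), every listed interval meets $I_i$ and is at least as long, so its extension contains $I_i$. Hence $X_{j_m}(t')\ge L_m$ for all $t'\in I_i$.

In both cases, the sum is at most
$$\sum_m(L_m-L_{m-1})\,e^{-L_m/(56\beta)}\le\int_0^\infty e^{-x/(56\beta)}\,dx=56\beta.\qquad∎$$
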